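# The Exact Approximation Threshold for Active Binary Testing with Unpredictable Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Information Maximization (InfoMax) identifies a random variable $Y$ by repeatedly choosing the most informative binary test. Chattopadhyay et al. (2024) showed that if some test always has conditional probability within $\delta$ of one-half, then InfoMax uses at most $H(Y)/h(\frac12+\delta)$ tests on average. An optimal strategy may need only $H(Y)$. We ask whether any efficient algorithm can be guaranteed to recover part of this difference. The answer is no, for every $\delta$. Unless FPT = W[1], no polynomial-time algorithm can distinguish instances on which the entropy is nearly attainable from instances on which no strategy appreciably beats the InfoMax bound. The best efficient approximation ratio is therefore exactly $1/h(\frac12+\delta)$. For uniform priors it is $1$ when $\delta<\frac16$ and jumps to $1/h(\frac12+\delta)$ at $\delta=\frac16$. On inputs of size $N$, time $N^{O(\log N)}$ suffices to come arbitrarily close to the optimum. Under the Exponential Time Hypothesis, essentially this much time is needed to improve the ratio at all. We prove the corresponding sharp threshold for tests corrupted by a binary symmetric channel.

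## 1. Introduction

A physician ordering tests, an engineer locating a fault and a player of twenty questions all choose each question from a fixed list, in light of earlier answers. They want to determine an unknown $Y$ with few questions on average. Finding the best strategy is NP-hard (Hyafil & Rivest, 1976), and the usual substitute is the greedy rule InfoMax.

Chattopadhyay et al. (2024) explained the success of this rule through a property of the list, which they call $\delta$-unpredictability. It requires that, until the algorithm stops, some test be true with conditional probability in $\frac12\pm\delta$. Write $h$ for the binary entropy function. They bounded the expected number of tests by

$$
B_{\rm Oracle}=\frac{H(Y)}{h(\frac12+\delta)}\qquad\text{and}\qquad B_{\rm Noisy}=\frac{H(Y)}{h(\frac12+\delta)-h(\alpha)}
$$

for exact tests and for tests flipped with probability $\alpha$, respectively. They also gave an instance on which InfoMax uses exactly $B_{\rm Oracle}$ tests. On that instance, however, every other strategy is at least as slow.

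This leaves a basic question open. *When the tests are $\delta$-unpredictable and a much faster strategy exists, can an efficient algorithm find one that beats the InfoMax bound?* One might hope so. Unpredictability makes good strategies shallow, which seems to favor lookahead and dynamic programming.

We show that both bounds, with their exact constants, mark the limit of efficient computation. Our contributions are as follows.

- **Oracle tests.** For every $\delta\in(0,\frac12)$, it is hard to decide whether the optimal cost is close to $H(Y)$ or close to $B_{\rm Oracle}$ (Theorem 4.1). These are the two ends of its possible range. The prior can be taken uniform exactly when $\delta\ge\frac16$.
- **Running time.** A $(1+\varepsilon)$-approximation can be found in time $N^{O(\log N)}$. Under the Exponential Time Hypothesis, time $N^{(\log N)^{1-c}}$ gives no improvement on the ratio of InfoMax, for any $c>0$.
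- **Noisy tests.** For every noise level $\alpha<\frac12$, it is hard to decide whether the optimal cost is close to the capacity limit $H(Y)/(1-h(\alpha))$ or close to $B_{\rm Noisy}$ (Theorem 5.3). This holds even when the tests are unpredictable for all priors simultaneously.

## 2. Related Work

**Oracle tests.** Balance assumptions for greedy testing go back to Garey & Graham (1974) and Loveland (1985). The factor $1/h$ also appears in the path length of weight-balanced trees (Nievergelt & Wong, 1973). The closest work to ours is Chattopadhyay et al. (2024), from which we take the model and both upper bounds.

Computational lower bounds have been studied without a balance assumption. Chakaravarthy et al. (2011) proved NP-hardness of approximation within $\Omega(\log n)$ for general priors on $n$ states, and within $4-\varepsilon$ for uniform priors. Li et al. (2020) showed that the greedy ratio for uniform priors is $O(\log n/\log\log n)$, and gave a constant-factor algorithm running in subexponential time. See Szyfelbein (2026) for a recent account. We know of no earlier hardness of approximation under $\delta$-unpredictability.

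**Noisy tests.** Chen et al. (2015) compare InfoMax with the optimal policy when noise is persistent and the number of tests is fixed. The "treasure hunt" example in Chen et al. (2017) defeats greedy rules with tests that look useless but make other tests useful. Our instances share this feature. The difficulty is to hide those tests from every efficient algorithm while preserving unpredictability and losing nothing in the constants.

**Borrowed techniques.** We use secret sharing from linear codes (Massey, 1993), small-bias distributions (Alon et al., 1992), and soft covering with doubly exponential concentration (Wyner, 1975; Cuff, 2016). Koch et al. (2024) used the same decoding problem as we do to prove hardness of learning decision trees. Grouping choices into blocks of square-root size is a standard source of quasipolynomial lower bounds (e.g., Megiddo & Vishkin, 1988). Our algorithms use depth-limited search, as do Li et al. (2020).

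## 3. Problem Setting and Preliminaries

Logarithms are in base two. The parameters $\delta,\alpha,\gamma,\varepsilon$ are fixed rational constants.

**Instances and strategies.** An instance consists of a set $\mathcal Y$ of $n\ge2$ states, a positive rational prior, and a table listing the value of each test in $\mathcal T$ on each state. Its length in bits is $N$. A strategy is a decision tree whose nodes are labeled by tests. For oracle (noiseless) tests, $\mathrm{opt}$ is the least expected number of tests that identifies $Y$.

**Information maximization.** InfoMax selects an unused test with the largest conditional mutual information with $Y$. In both of our models, this is a test whose conditional probability of being true is closest to $\frac12$.

**Definition 3.1** (Chattopadhyay et al., 2024). An oracle instance is *$\delta$-unpredictable* if, at every iteration of InfoMax at which $Y$ is undetermined, some test has conditional probability in $[\frac12-\delta,\frac12+\delta]$.

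Our instances satisfy this for every way of breaking ties. For any $\delta$-unpredictable instance, Shannon's bound and Theorem 4.1 of Chattopadhyay et al. give

$$
H(Y)\le \mathrm{opt}\le \text{cost of InfoMax}\le B_{\rm Oracle}. \tag{1}
$$

**Complexity assumptions.** The assumption FPT $\ne$ W[1] says that $k$-Clique has no algorithm with running time $f(k)N^{O(1)}$. The Exponential Time Hypothesis (ETH) says that 3SAT with $v$ clauses cannot be solved in time $2^{o(v)}$ (Impagliazzo et al., 2001). Their *randomized versions* also exclude bounded-error algorithms.

We reduce from the decoding problem $\mathrm{GapMLD}_K$. Its input consists of vectors $a_1,\dots,a_M\in\mathbb F_2^m$, a nonzero target $b\in\mathbb F_2^m$, and an integer $k\ge1$. In a YES instance, $b$ is a sum of at most $k$ of the $a_i$. In a NO instance, $b$ is not a sum of at most $Kk$ of them.

**Lemma 3.2.** *Fix $K\ge1$.*

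1. *$\mathrm{GapMLD}_K$ is W[1]-hard with parameter $k$.*
2. *3SAT with $v$ clauses reduces in time $2^{v^{1/2+o(1)}}$ to $\mathrm{GapMLD}_K$ with $k+\log(Mm)\le v^{1/2+o(1)}$.*

Part 1 is due to Bhattacharyya et al. (2021, Theorem 5.1 of the arXiv version). Part 2 combines known reductions, as detailed in §A.1.

**Hiding a secret.** Both main theorems rest on the following gadget, proved in §A.2. Every $o(1)$ below refers to $t\to\infty$ with the constants fixed, uniformly over instances and strategies.

**Lemma 3.3.** *Fix $\eta\in(0,1)$ and let $K=\lceil40/\eta\rceil$. Take an instance of $\mathrm{GapMLD}_K$ and a sufficiently large integer $t$ with*

$$
t\ge K\log(Mm),\qquad t\ge k\log^3t. \tag{2}
$$

*In deterministic time $2^{O(t)}$ one can construct a set of* keys *$\{0,1\}^g$ with $1\le g\le\eta t$, a* secret *$s:\{0,1\}^g\to\{0,1\}^r$ with $r\le t$, and a family of binary functions of the key, called* gates. *The gates are partitioned into blocks of a common size at least $\log t$. On each key, exactly one gate in each block equals $1$. For a uniform key $\kappa$:*

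*(a) Each gate equals $1$ with probability $o(1)$, and each value of $s(\kappa)$ has probability $o(1)$.*

*(b) In the YES case, $s(\kappa)$ is determined by a fixed collection of blocks containing at most $\eta t$ gates in total.*

*(c) In the NO case, suppose an adaptive, possibly randomized, procedure evaluates at most $t$ gates and lists at most $t$ strings. Then its list contains $s(\kappa)$ with probability $o(1)$.*

## 4. Computational Limits For Oracle Tests

### 4.1. A sharp threshold at the InfoMax bound

**Theorem 4.1.** *Fix $\delta\in(0,\frac12)$ and a sufficiently small $\varepsilon>0$. Consider the problem of distinguishing, among $\delta$-unpredictable instances, between*

$$
\mathrm{opt}\le(1+\varepsilon)H(Y)\qquad\text{and}\qquad \mathrm{opt}\ge(1-\varepsilon)B_{\rm Oracle}.
$$

*This problem has no polynomial-time algorithm unless FPT = W[1]. Under ETH, it has no algorithm with running time $N^{(\log N)^{1-c}}$ for any $c>0$. If $\delta\ge\frac16$, both statements hold for uniform priors.*

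*Proof idea* (the full proof is in §A.3). The state consists of a long message and a short key. One family of tests reveals the message at $h(\frac12+\delta)+o(1)$ bits per test, and InfoMax follows this family. A second family reveals one bit per test, but each of its tests answers $0$ unless it names the secret correctly. In the YES case, a strategy first learns the secret cheaply. In the NO case, the secret stays hidden until nearly the whole slow search has been paid for. A third family completes the identification and keeps the instance unpredictable to the last step.

### 4.2. Comparison with previous results

The cost of a given decision tree can be computed in polynomial time. An algorithm with approximation ratio below $1/h(\frac12+\delta)$ would therefore solve the problem in Theorem 4.1 for small $\varepsilon$. Together with (1), this proves the following.

**Corollary 4.2.** *Unless FPT = W[1], the best approximation ratio achievable in polynomial time on $\delta$-unpredictable instances is exactly $1/h(\frac12+\delta)$. InfoMax achieves it.*

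| $\delta$ | $1/6$ | $0.17$ | $0.22$ | $0.40$ | $0.46$ |
|---|---|---|---|---|---|
| Best efficient ratio | 1.089 | 1.093 | 1.169 | 2.13 | 4.13 |

The values $0.17$ and $0.22$ are those measured by Chattopadhyay et al. on their animal and bird datasets. The NP-hardness reductions cited in §2 do not give these results. Indeed, by Proposition 4.4 below, no constant gap is NP-hard under $\delta$-unpredictability unless NP has quasipolynomial-time algorithms.

### 4.3. Can the hardness be strengthened?

By (1), the gap cannot be widened. The next two results show that the range of $\delta$ for uniform priors is exact, and that the running time is essentially exact.

**Proposition 4.3.** *If the prior is uniform and the instance is $\delta$-unpredictable with $\delta<\frac16$, then InfoMax uses exactly $H(Y)$ tests and is optimal.*

*Proof.* We show, from the leaves up, that the number of states at each node of the InfoMax tree is a power of two. Suppose this holds for both children of a node. If their sizes differed, the smaller child would have conditional probability at most $\frac13<\frac12-\delta$. So their sizes are equal, and every split is an exact bisection. ∎

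For uniform priors, the best efficient ratio thus jumps from $1$ to about $1.089$ at $\delta=\frac16$.

**Proposition 4.4.** *Fix $\delta<\frac12$ and $\varepsilon>0$. On $\delta$-unpredictable instances, a strategy of cost at most $(1+\varepsilon)\,\mathrm{opt}$ can be found in time $N^{O(\log N)}$.*

The proof is in §A.4.

## 5. Computational Limits For Noisy Tests

**Noise model.** Each test $T$ now reports its table entry $D_T(Y)$, flipped independently with probability $\alpha\in[0,\frac12)$. A test can be used only once, although different tests may have the same entries. A strategy stops when the largest posterior probability reaches $\gamma$, or after $n$ tests. Let $\mathrm{opt}_\gamma$ be the least expected number of tests, and put

$$
\Delta=h(\tfrac12+\delta)-h(\alpha),\qquad C=1-h(\alpha).
$$

Definition 3.1 constrains only the histories that InfoMax visits, and one might suspect that this causes the hardness. We therefore use a condition that covers every prior and every strategy.

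**Definition 5.1.** A set of tests is *robustly $(\delta,\gamma)$-unpredictable* if, for every distribution $\mu$ on $\mathcal Y$ with $\max_y\mu(y)<\gamma$, at least $n$ tests satisfy $|\mathbb P_\mu(T=1)-\frac12|\le\delta$.

This guarantees an unused unpredictable test after every history at which the strategy has not stopped.

### 5.1. A sharp threshold under binary symmetric noise

**Lemma 5.2.** *Fix $\gamma\in(0,1)$ and $\delta<\frac12-\alpha$, and let the tests be robustly $(\delta,\gamma)$-unpredictable.*

1. *From any history with posterior $\mu$, InfoMax uses at most $H(\mu)/\Delta$ further tests on average.*
2. *For the uniform prior, $\mathrm{opt}_\gamma\ge(1-o(1))H(Y)/C$ as $n\to\infty$.*
3. *For fixed $\varepsilon>0$, a strategy of cost at most $(1+\varepsilon)\,\mathrm{opt}_\gamma$ can be found in time $N^{O(\log N)}$.*

Part 1 is the bound $B_{\rm Noisy}$ of Chattopadhyay et al. in the present setting. The proofs are in §A.5. Once again, the two ends of the possible range are hard to tell apart.

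**Theorem 5.3.** *Fix $\alpha\in[0,\frac12)$, $\delta\in(0,\frac12-\alpha)$, $\gamma\in(0,\frac{2\delta}{1-2\alpha})$ and a sufficiently small $\varepsilon>0$. Consider the problem of distinguishing, among robustly $(\delta,\gamma)$-unpredictable instances with uniform prior, between*

$$
\mathrm{opt}_\gamma\le(1+\varepsilon)\frac{H(Y)}{1-h(\alpha)}\qquad\text{and}\qquad \mathrm{opt}_\gamma\ge(1-\varepsilon)B_{\rm Noisy}.
$$

*Under the randomized version of FPT $\ne$ W[1], this problem has no polynomial-time algorithm. Under randomized ETH, it has no algorithm with running time $N^{(\log N)^{1-c}}$ for any $c>0$. Both statements cover bounded-error algorithms.*

The proof is in §A.6. It replaces the slow tests of Theorem 4.1 by a large random family. This family has an unpredictable test for every distribution in Definition 5.1, yet no adaptive use of it learns $Y$ appreciably faster than $\Delta$ bits per test.

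**Information-theoretic interpretation.** The channel permits $C$ bits per test, and unpredictability guarantees $\Delta$. Even when the tests allow a rate arbitrarily close to $C$, an efficient algorithm cannot guarantee a rate above $\Delta$. Otherwise, estimating its cost by simulation would solve the problem in Theorem 5.3.

## Limitations

- The lower bounds are conditional, worst-case and asymptotic. They do not exclude improvements over InfoMax on particular datasets.
- The noisy reduction is randomized and requires $\gamma<2\delta/(1-2\alpha)$. Some restriction is forced by Definition 5.1, because a sufficiently peaked distribution admits no unpredictable test.
- The noisy model stops after $n$ tests, which is exponentially more than the expected cost. We do not claim that our noisy instances stay unpredictable until the entire list is exhausted, as the original definition requires.

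## References

Alon, N., Goldreich, O., Håstad, J., and Peralta, R. Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms*, 1992.

Arora, S., Babai, L., Stern, J., and Sweedyk, Z. The hardness of approximate optima in lattices, codes, and systems of linear equations. *JCSS*, 1997.

Bhattacharyya, A., Bonnet, É., Egri, L., Ghoshal, S., Karthik C. S., Lin, B., Manurangsi, P., and Marx, D. Parameterized intractability of Even Set and Shortest Vector Problem. *JACM*, 2021. arXiv:1909.01986.

Chakaravarthy, V., Pandit, V., Roy, S., Awasthi, P., and Mohania, M. Decision trees for entity identification: Approximation algorithms and hardness results. *ACM Transactions on Algorithms*, 2011.

Chattopadhyay, A., Haeffele, B. D., Vidal, R., and Geman, D. Performance bounds for active binary testing with information maximization. *ICML*, 2024.

Chen, Y., Hassani, S. H., Karbasi, A., and Krause, A. Sequential information maximization: When is greedy near-optimal? *COLT*, 2015.

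Chen, Y., Hassani, S. H., and Krause, A. Near-optimal Bayesian active learning with correlated and noisy tests. *AISTATS*, 2017. arXiv:1605.07334.

Cuff, P. Soft covering with high probability. *ISIT*, 2016.

Garey, M. R. and Graham, R. L. Performance bounds on the splitting algorithm for binary testing. *Acta Informatica*, 1974.

Hyafil, L. and Rivest, R. L. Constructing optimal binary decision trees is NP-complete. *Information Processing Letters*, 1976.

Impagliazzo, R., Paturi, R., and Zane, F. Which problems have strongly exponential complexity? *JCSS*, 2001.

Koch, C., Strassle, C., and Tan, L.-Y. Fast decision tree learning solves hard coding-theoretic problems. *FOCS*, 2024.

Li, R., Liang, P., and Mussmann, S. A tight analysis of greedy yields subexponential time approximation for Uniform Decision Tree. *SODA*, 2020. arXiv:1906.11385.

Loveland, D. W. Performance bounds for binary testing with arbitrary weights. *Acta Informatica*, 1985.

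Massey, J. L. Minimal codewords and secret sharing. *Joint Swedish–Russian Workshop on Information Theory*, 1993.

Megiddo, N. and Vishkin, U. On finding a minimum dominating set in a tournament. *Theoretical Computer Science*, 1988.

Moshkovitz, D. and Raz, R. Two-query PCP with subconstant error. *JACM*, 2010.

Nievergelt, J. and Wong, C. K. Upper bounds for the total path length of binary trees. *JACM*, 1973.

Szyfelbein, M. Simpler logarithmic approximation algorithms for the Optimal Decision Tree and Adaptive Set Cover. arXiv:2604.12036, 2026.

Wyner, A. D. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 1975.

## A. Appendix

We regard a strategy as defined on all answer strings, extending it arbitrarily to impossible ones.

### A.1. Proof of Lemma 3.2, part 2

A projection game is a bipartite graph with a map $\pi_e$ from left labels to right labels on each edge $e$. A labeling satisfies $e$ if $\pi_e$ sends its left label to its right label. For each fixed $\zeta>0$, Moshkovitz & Raz (2010) reduce 3SAT in polynomial time to projection games with $v^{1+o(1)}$ edges and constant alphabets. Satisfiable formulas give fully satisfiable games. For unsatisfiable formulas, every labeling satisfies at most a fraction $\zeta$ of the edges.

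Take $\zeta<1/(2K)$. Following the approach of Arora et al. (1997), introduce a variable $\chi_{e,\sigma}\in\mathbb F_2$ for each edge $e$ and left label $\sigma$. Impose these linear equations:

- $\sum_\sigma\chi_{e,\sigma}=1$ for every edge $e$.
- For each $\sigma$, the value $\chi_{e,\sigma}$ is the same for all edges sharing a left endpoint.
- For each right label $\tau$, the value $\sum_{\sigma:\pi_e(\sigma)=\tau}\chi_{e,\sigma}$ is the same for all edges sharing a right endpoint.

Let $k_0$ be the number of edges. A satisfying labeling gives a solution of weight $k_0$.

Conversely, suppose there is a solution of weight at most $2Kk_0$. At each vertex, list the labels whose common value is $1$. Every list has odd size. On each edge, every label in the right list has a preimage in the left list. Choosing labels uniformly from the lists therefore satisfies an edge with probability at least the reciprocal of its left list size. These sizes average at most $2K$ over the edges. By Jensen's inequality, some labeling satisfies a fraction at least $1/(2K)$, so the formula is satisfiable.

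Finally, let $\ell=\lceil\sqrt{k_0}\rceil$. Take the $a_i$ to be all sums of at most $\ell$ columns of the system, $b$ its right-hand side, and $k=\lceil k_0/\ell\rceil$. Since $k_0\le k\ell\le2k_0$, satisfiable formulas give YES instances and unsatisfiable ones give NO instances. Both $k$ and $\log(Mm)$ are at most $v^{1/2+o(1)}$. ∎

### A.2. Proof of Lemma 3.3

Alon et al. (1992) construct a map from seeds of length $2\lceil\log(\ell/\beta)\rceil$ to $\mathbb F_2^\ell$ under which every nontrivial character has mean at most $\beta$ in absolute value. Its table is computable in time polynomial in $\ell/\beta$. The indicator of an affine subspace is an average of signed characters. Hence its probability under this distribution is within $\beta$ of its uniform probability.

**Construction.** Let $B$ be the power of two in $[\log t,2\log t)$, and set

$$
w=\lceil8t/B\rceil,\qquad r=\lceil2w/(Kk)\rceil,\qquad\beta=B^{-w}.
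$$

By (2), $8(\log t)^2/K\le r\le t$. The key consists of two independent seeds for bias $\beta$. The first generates $x=(x^1,\dots,x^r)\in(\mathbb F_2^m)^r$. The second generates the binary encoding of a function $\varphi:[r]\times[M]\to[B]$. The key length satisfies

$$
g\le2\log(Mm)+4w\log B+O(\log t)\le 2t/K+o(t)\le\eta t .
$$

The secret is $s=(\langle b,x^j\rangle)_{j\in[r]}$. For each pair $(j,i)$ there is a block of $2B$ gates,

$$
\mathbf 1\{\varphi(j,i)=z\ \text{ and }\ \langle a_i,x^j\rangle=c\},\qquad z\in[B],\ c\in\{0,1\}.
$$

All tables can be written in time $2^{O(t)}$.

**Part (a).** A gate has probability at most $1/B+\beta$. Since $b\ne0$, a value of the secret has probability at most $2^{-r}+\beta$.

**Part (b).** Write $b=\sum_{i\in S}a_i$ with $|S|\le k$. The blocks $(j,i)$ with $i\in S$ determine $s$. They contain at most

$$
2Brk\le4Bw/K+2Bk\le32t/K+o(t)\le\eta t
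$$

gates.

**Part (c).** We may assume the procedure is deterministic. Strengthen it by replacing gates with *probes* $(j,i,z)$. A probe succeeds and returns $\langle a_i,x^j\rangle$ if $\varphi(j,i)=z$. Otherwise it reports failure. We may assume no probe is repeated, so successful probes concern distinct pairs $(j,i)$.

First fix $x$. The times of the first $w$ successes determine all answers up to the last of them, and hence the probes made at those times. These successes prescribe $w$ distinct values of $\varphi$. The probability of at least $w$ successes is therefore at most

$$
\binom tw(B^{-w}+\beta)\le2\Big(\frac{et}{wB}\Big)^w\le2(e/8)^w=o(1).
$$

Now fix $\varphi$ instead, and abort the procedure at its $w$-th success. It becomes a decision tree of depth at most $w$ that queries linear forms $\langle a_i,x^j\rangle$. Each leaf carries a list of at most $t$ strings.

On any branch, at most $w/(Kk)\le r/2$ indices $j$ receive more than $Kk$ queries. For every other $j$, the NO condition puts $b$ outside the span of the vectors queried against $x^j$. If $x$ were uniform, the corresponding bits of $s$ would be independent and uniform conditionally on the leaf. The list would then contain $s$ with probability at most $t2^{-r/2}$.

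Reaching a given leaf with a given value of $s$ is an affine condition on $x$. For the actual distribution of $x$, the probability is thus at most

$$
t2^{-r/2}+t2^w\beta=o(1).
$$

Adding the probability of aborting proves (c). ∎

### A.3. Proof of Theorem 4.1

Put $p=\frac12-\delta$, so that $h(p)=h(\frac12+\delta)$. Fix a small $\eta>0$ and let $K$ be as in Lemma 3.3. Given an instance of $\mathrm{GapMLD}_K$, choose $L$ so that $t=\lceil L/p\rceil$ is sufficiently large and satisfies (2). This is possible with

$$
t=O\big(\log(Mm)+k\log^3(k+1)\big). \tag{3}
$$

Apply Lemma 3.3.

**Step 1: states.** Build a binary tree of subsets with root $\{0,\dots,2^L-1\}$. A node with fewer than $t^3$ elements is a leaf. A node at depth $j-1$ with $a\ge t^3$ elements has a *light* child consisting of its first $\lceil p_ja\rceil$ elements, where

$$
p_j=p+(t-j)/t^3 .
$$

The remaining elements form its *heavy* child. For $j\le t$, the light fraction lies in

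$$
[p_j,\ p_j+t^{-3})\subseteq[p,\ p+t^{-2}]\subseteq[p,\tfrac12]. \tag{4}
$$

Each step multiplies the size by at most $1-p\le2^{-p}$, so the tree has depth at most $t$. Every leaf has at least $pt^3$ elements.

Let $U$ be uniform on the root, let $\Lambda$ be its leaf, and let $\kappa$ be an independent uniform key.

- If $p\le\frac13$, set $Y=(U,\kappa)$ and $\theta=p$. The prior is uniform.
- If $p>\frac13$, set $Y=(\Lambda,\kappa)$ and $\theta=\frac12$.

The states with a given leaf form its *fiber*. The prior is uniform within each fiber, and a fiber has at most $t^32^g$ states. In both cases,

$$
L-3\log t\le H(Y)\le L+\eta t. \tag{5}
$$

**Step 2: tests.** There are four families.

1. *Level tests.* For $j\in[t]$, the test $Z_j$ equals $1$ if the path to $\Lambda$ has a $j$-th step and that step enters a light child.
2. *Gates*, evaluated on $\kappa$.
3. *Fast tests.* For $\omega\in\{0,1\}^r$ and $j\in[L]$, the test equals $1$ if $s(\kappa)=\omega$ and the $j$-th binary digit of $\min\Lambda$ is $1$. We say that it *names* $\omega$.
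4. *Arc tests.* Arrange each fiber on a cycle. If it has $f$ states, include the indicator of every arc of at most $\lceil\theta f\rceil$ states. Such a test *names* the corresponding leaf.

The instance can be written in time $2^{O(t)}$.

**Step 3: the instance is $\delta$-unpredictable.** Suppose the history says exactly that $U$ lies in an internal node at depth $j-1$, as it does initially. The key is then still uniform. By (4), $Z_j$ has conditional probability in $[p_j,\frac12]$. Earlier level tests are constant. Every other test has conditional probability below $p_j$:

- A later level test has probability less than $p_{j+1}+t^{-3}=p_j$.
- A gate or fast test has probability $o(1)$, by Lemma 3.3(a).
- A fiber has probability at most $1-p$. If $p\le\frac13$, an arc therefore has probability at most $(1-p)(p+1/(pt^3))<p$. If $p>\frac13$, it has probability at most $(1-p)/2<p$.

So $Z_j$ is the unique choice of InfoMax. By induction, InfoMax follows the tree until the active set (the set of states consistent with the history) is a whole fiber.

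Let $A$ be a subset of a fiber with $|A|\ge2$. Averaging over rotations shows that some arc of length $\lceil\theta f\rceil$ contains at least $\theta|A|$ points of $A$. Shortening it gives an arc containing exactly $\lceil\theta|A|\rceil$ of them.

If $p\le\frac13$, then $p|A|\le\lceil p|A|\rceil\le|A|/2$, so every such $A$ has an unpredictable test. If $p>\frac13$, the fiber has $2^g$ states and every subset of even size has an exact bisector. InfoMax then bisects exactly at each remaining step. In both cases the instance is $\delta$-unpredictable for every tie-breaking rule.

The same argument shows that arcs identify a state within a known fiber in at most $(\log f)/p$ tests.

**Step 4: the YES case.** Evaluate the gates of Lemma 3.3(b) to learn $s(\kappa)$. Use the $L$ fast tests naming it to learn $\Lambda$. Then search the fiber with arcs. This gives

$$
\mathrm{opt}\le\eta t+L+(\eta t+3\log t)/p\le\big(1+O(\eta/p^2)\big)L. \tag{6}
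$$

**Step 5: the NO case.** Set

$$
d=\lfloor(1-\eta)L/h(p)\rfloor,\qquad q=\lfloor(1-2\eta)L/h(p)\rfloor .
$$

Both are less than $t$, since $h(p)\ge2p$. We show that any strategy using at most $q$ tests outputs $Y$ with probability $o(1)$.

Let $J$ be the depth of $\Lambda$. By (4), we can couple the path with independent $\mathrm{Bernoulli}(p)$ variables $W_1,\dots,W_t$, independently of $\kappa$, so that $Z_j=W_j$ for all $j\le J$ except with probability $1/t$. If the coupling succeeds and $J\le d$, then

$$
|\Lambda|\ge2^L\prod_{j\le d}p^{W_j}(1-p-t^{-2})^{1-W_j}.
$$

By the law of large numbers, the right side exceeds $2^{\eta L/2}>t^3$ with probability $1-o(1)$. Since $|\Lambda|<t^3$, the event

$$
\mathcal G=\{J>d\ \text{ and }\ Z_j=W_j\text{ for all }j\le J\}
$$

has probability $1-o(1)$.

Consider a *modified run* of the strategy, in which fast tests and arc tests always answer $0$. If the real run outputs $Y$, then one of the following occurs in the modified run:

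- $\mathcal E_1$: a fast test names $s(\kappa)$.
- $\mathcal E_2$: an arc test or the final output names $\Lambda$.

Indeed, if neither occurs, the two runs coincide and the output is wrong.

Conditionally on $\Lambda$, the modified run learns about $\kappa$ only through gates. Lemma 3.3(c), applied to the list of strings named by its fast tests, gives $\mathbb P(\mathcal E_1)=o(1)$.

For $\mathcal E_2$, fix $\kappa$ and an integer $J_0\in(d,t]$. Consider the modified run with each $Z_j$ answered by $W_j\mathbf 1\{j\le J_0\}$. It leaves at least $d-q$ of $W_1,\dots,W_d$ unread. Given its answers, these remain independent $\mathrm{Bernoulli}(p)$ variables. It names at most $q+1$ leaves, and the path to each begins with $W_1,\dots,W_d$ with conditional probability at most $(1-p)^{d-q}$.

On $\mathcal G$, the actual modified run is the one with $J_0=J$. A union bound over $J_0$ gives

$$
\mathbb P(\mathcal E_2\cap\mathcal G)\le t(q+1)(1-p)^{d-q}=o(1).
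$$

Every strategy that identifies $Y$ therefore uses more than $q$ tests with probability $1-o(1)$. Hence

$$
\mathrm{opt}\ge(1-2\eta-o(1))L/h(p). \tag{7}
$$

**Step 6: conclusion.** For $\eta$ small in terms of $p$ and $\varepsilon$, inequalities (5)–(7) give the two cases of the theorem.

By (3), the reduction takes time $(Mm)^{O(1)}2^{O(k\log^3(k+1))}$. A polynomial-time algorithm for our problem would thus imply FPT = W[1], by Lemma 3.2(1).

On the instances of Lemma 3.2(2), we have $\log N=O(t)\le v^{1/2+o(1)}$. For $0<c<1$, running time $N^{(\log N)^{1-c}}$ would then solve 3SAT in time $2^{v^{1-c/2+o(1)}}$, contradicting ETH. ∎

### A.4. Proof of Proposition 4.4

Let $\mu$ be the prior, let $p=\frac12-\delta$, and assume $\varepsilon<1$. Let $G(y)$ be the depth of $y$ in the InfoMax tree. Each test removes a state and multiplies the remaining mass by at most $2^{-p}$. Hence

$$
G(y)\le\min\{n,\ p^{-1}\log(1/\mu(y))\}.
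$$

Set $R=\lceil\log(n^2/\varepsilon)/(p\varepsilon)\rceil$. Consider strategies that make at most $R$ tests and then, if $Y$ is undetermined, run the original InfoMax tree from its root. Recursion over histories finds the best such strategy in time $(2|\mathcal T|)^RN^{O(1)}=N^{O(\log N)}$.

One candidate is an optimal strategy truncated at depth $R$. By Markov's inequality, its unfinished states have total mass at most $\mathrm{opt}/R$. Those with $\mu(y)\ge\varepsilon/n^2$ have $G(y)\le\varepsilon R$, so they add at most $\varepsilon\,\mathrm{opt}$ to the cost. The others add at most $n\cdot(\varepsilon/n^2)\cdot n\le\varepsilon\,\mathrm{opt}$. Replacing $\varepsilon$ by $\varepsilon/2$ finishes the proof. ∎

### A.5. Proof of Lemma 5.2

**Part 1.** Before stopping, fewer than $n$ tests have been used, so an unpredictable test remains. Its conditional mutual information with $Y$ is at least $\Delta$. Each InfoMax step thus lowers the expected posterior entropy by at least $\Delta$. Summing up to the bounded stopping time proves the claim.

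**Part 2.** Fix $\zeta>0$ and let $d=\lfloor(1-\zeta)(\log n)/C\rfloor$. Truncate or pad a strategy to exactly $d$ tests. With probability $1-o(1)$, the number of flips is $\alpha d+o(d)$. In that case the answers have likelihood at most $2^{-dh(\alpha)+o(d)}$ under the true state. Summing over the $2^d$ answer strings bounds the probability of a correct prediction by

$$
o(1)+2^{dC+o(d)}/n=o(1).
$$

Whenever the strategy stops by time $d<n$, the posterior mode is correct with conditional probability at least $\gamma$. So it stops by then with probability $o(1)$.

**Part 3.** Let $R=\lceil(\log n)/(\varepsilon\Delta)\rceil$. By recursion over histories, find the best strategy of depth at most $R$ when each unfinished branch pays a penalty $(\log n)/\Delta$. Truncating an optimal strategy shows that the minimum is at most

$$
\mathrm{opt}_\gamma+\frac{\mathrm{opt}_\gamma}{R}\cdot\frac{\log n}{\Delta}\le(1+\varepsilon)\,\mathrm{opt}_\gamma .
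$$

Complete the unfinished branches with InfoMax. By part 1, this costs no more than the penalty. ∎

### A.6. Proof of Theorem 5.3

Put $p=\frac12-\frac{\delta}{1-2\alpha}$. Then $\gamma<1-2p$, and a test is unpredictable under $\mu$ exactly when $\mu(D_T=1)\in[p,1-p]$.

Fix small $\eta,\sigma>0$ such that $\gamma+4\sigma\le1-2p$ and $p'=p+2\sigma$ is a dyadic rational. Set

$$
\bar p=\alpha+(1-2\alpha)p',\qquad\Delta'=h(\bar p)-h(\alpha).
$$

Then $\Delta'\ge\Delta$, and $\Delta'\to\Delta$ as $\sigma\to0$. Fix an integer $c_0\ge1/\Delta$ and a rational $R_0\in(C/(1+\eta),C)$. Choose $L$ so that $t=c_0L$ is sufficiently large and satisfies (2) and (3), and apply Lemma 3.3.

**Step 1: construction.** Let $Y=(U,\kappa)$ be uniform on $\{0,1\}^L\times\{0,1\}^g$. Thus

$$
L\le H(Y)=\log n\le(1+c_0\eta)L. \tag{8}
$$

There are three families of tests.

1. *Slow tests.* There are $n^2$ of these. All their table entries are independent $\mathrm{Bernoulli}(p')$ variables.
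2. *Gates.* Include $n$ copies of each gate.
3. *Fast tests.* Give each state an independent uniform codeword of length $\ell=\lceil(\log n)/R_0\rceil$. For $\omega\in\{0,1\}^r$ and $j\in[\ell]$, the entry is $1$ if $s(\kappa)=\omega$ and the $j$-th bit of the state's codeword is $1$.

The construction takes time $2^{O(t)}$. Shannon's random coding theorem says that, at a fixed rate below $C$, the expected error probability of maximum-likelihood decoding tends to zero. By Markov's inequality, with probability $1-o(1)$ our code has error probability $o(1)$.

**Step 2: robust unpredictability.** Fix a distribution $\mu$ whose atoms are all below $\gamma$. Call an atom *large* if it is at least $\sigma^2$, and let $\lambda$ be the total mass of the large atoms.

As large atoms are added one at a time to a set $A$, the quantity $\mu(A)+p'(1-\lambda)$ moves from at most $p'$ to at least $p'$, in steps smaller than $\gamma$. For some $A$ it therefore lies in $[p',p'+\gamma]$.

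A random slow test agrees with the indicator of $A$ on the large atoms with probability at least $p^{1/\sigma^2}$. Independently, the mass it picks up from the other atoms has mean $p'(1-\lambda)$ and variance at most $\sigma^2/4$. By Chebyshev's inequality,

$$
\mathbb P\big(\mu(D_T=1)\in[p+\sigma,\ 1-p-\sigma]\big)\ge\tfrac34p^{1/\sigma^2}.
$$

A Chernoff bound shows that at least $n$ slow tests have this property, except with probability $e^{-\Omega(n^2)}$.

The set of admissible $\mu$ contains an $\ell_1$ net of radius $\sigma$ and size at most $(3/\sigma)^n$. Moving to a nearest net point changes $\mu(D_T=1)$ by at most $\sigma$. A union bound over the net proves Definition 5.1 with probability $1-o(1)$.

**Step 3: slow tests reveal little.** Let $d=\lfloor(1-2\eta)L/\Delta'\rfloor\le t$. Let $V(z\mid x)$ be the transition probability of $d$ uses of the channel, and let $Q$ be the law of $d$ independent $\mathrm{Bernoulli}(\bar p)$ bits. Call a pair $(x,z)$ *typical* if

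$$
V(z\mid x)\le2^{(1-\eta)L}Q(z).
$$

If $x$ has independent $\mathrm{Bernoulli}(p')$ bits and $z$ is its channel output, then $z$ has law $Q$. Let $\rho(z)$ be the conditional probability, given $z$, that the pair is typical. The variable $\log(V(z\mid x)/Q(z))$ is a sum of $d$ i.i.d. terms with mean $\Delta'$. By the law of large numbers,

$$
\sum_zQ(z)\rho(z)=1-o(1). \tag{9}
$$

Now fix a key $\kappa$, a sequence of $d$ distinct slow tests, and a string $z$. Let $x_u$ be the vector of entries of these tests on $(u,\kappa)$, and put

$$
\xi_u=\frac{V(z\mid x_u)}{Q(z)}\,\mathbf 1\{(x_u,z)\text{ is typical}\}.
$$

Over the choice of the table, the $\xi_u$ are i.i.d. and nonnegative, with mean $\rho(z)\le1$ and second moment at most $2^{(1-\eta)L}$. Chernoff's method, using $e^{-a}\le1-a+a^2/2$ for $a\ge0$, gives

$$
2^{-L}\sum_u\xi_u\ge\rho(z)-1/L \tag{10}
$$

except with probability $\exp(-2^{\eta L}/(2L^2))$. There are only $2^{O(L^2)}$ choices of key, sequence and string. So (10) holds for all of them with probability $1-o(1)$. From now on, fix a table with this property and those of Steps 1 and 2.

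Fix $\kappa$, and let a deterministic procedure adaptively use $d$ distinct slow tests. The joint probability of $U=u$ and answers $z$ is $2^{-L}V(z\mid x_u)$, where $x_u$ refers to the tests chosen along $z$. By (10), the probability of obtaining $z$ with a typical pair is at least $Q(z)(\rho(z)-1/L)$. With (9), this has two consequences.

**(i)** The law of the answers is within total variation distance $\sum_zQ(z)(1-\rho(z)+1/L)=o(1)$ of $Q$.

**(ii)** The pair $(x_U,z)$ is typical with probability $1-o(1)$. Hence any estimate of $U$ from the answers is correct with probability at most

$$
o(1)+\sum_z2^{-L}2^{(1-\eta)L}Q(z)=o(1).
$$

**Step 4: the NO case.** Take a strategy using at most $d$ tests. Condition on the noise bits of all gates and fast tests, which are independent of $Y$ and of the other noise. In the *modified run*, replace the table entries of fast tests by $0$. After the output, append unused slow tests so that exactly $d$ slow tests are made.

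For each fixed $\kappa$, the modified run is a procedure of the kind considered in Step 3. By (ii), it outputs $Y$ with probability $o(1)$.

By (i), replacing its slow answers with independent $\mathrm{Bernoulli}(\bar p)$ bits changes the joint law of the key and the run by $o(1)$ in total variation. After this replacement, the run accesses $\kappa$ only through gates. Lemma 3.3(c) therefore shows that the modified run uses a fast test naming $s(\kappa)$ with probability $o(1)$. Outside this event, the real and modified runs give the same output. So the real run is also correct with probability $o(1)$.

A strategy that stops within $d<n$ tests is correct with conditional probability at least $\gamma$. It therefore does so with probability $o(1)$, and

$$
\mathrm{opt}_\gamma\ge(1-2\eta-o(1))L/\Delta'. \tag{11}
$$

**Step 5: the YES case.** Choose an integer $A_0\ge2$ with $A_0=O_\alpha(\log t)$ and $(\frac{\alpha}{1-\alpha})^{A_0-1}\le t^{-2}$. In each block from Lemma 3.3(b), try the gates cyclically until one is accepted. A trial starts a counter at $1$ and queries fresh copies of the gate. It adds $1$ for answer $1$ and subtracts $1$ for answer $0$. It rejects at $0$ and accepts at $A_0$.

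The standard bounds for a biased random walk give the following.

- A trial of a false gate takes at most $1/(1-2\alpha)$ tests on average and accepts with probability at most $t^{-2}$.
- A trial of the true gate takes at most $A_0/(1-2\alpha)$ tests on average and accepts with probability at least $1-2\alpha$.

Each block thus needs at most $1/(1-2\alpha)$ passes on average. Blocks have size at least $\log t$, so the expected cost of a block is $O_\alpha(1)$ times its size. Altogether, we obtain $s(\kappa)$ with error probability $O_\alpha(1/t)$, using $O_\alpha(\eta t)$ tests on average.

Next use the $\ell$ fast tests naming the estimated secret, and decode. The whole routine has expected length $O(\log n)$, so it reaches the limit of $n$ tests with probability $o(1)$. Its estimate of $Y$ is therefore correct with probability $1-o(1)$. It follows that the largest posterior probability at its end has mean $1-o(1)$, and so is at least $\gamma$ with probability $1-o(1)$.

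In the remaining cases continue with InfoMax, at expected cost at most $(\log n)/\Delta$ by Lemma 5.2(1). Reaching the stopping condition earlier only lowers the cost. Hence

$$
\mathrm{opt}_\gamma\le O_\alpha(\eta t)+(1+\eta)\frac{\log n}{C}+o(\log n). \tag{12}
$$

**Step 6: conclusion.** For sufficiently small $\eta$ and $\sigma$, inequalities (8), (11) and (12) give the two cases of the theorem. The reduction succeeds with probability $1-o(1)$ and takes time $2^{O(t)}$. The running-time calculations in Step 6 of §A.3 now apply with the randomized assumptions. ∎
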